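# Transparency in Chaotic Photodissociation: Random Matrix Theory of Cross-Section Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often the total photodissociation cross section of a chaotic system vanishes. In the random matrix model with a fixed number $M$ of channels and $M$ coherent excitation pathways, we derive, in the large-matrix bulk limit, all correlation functions of the zeros of the determinant of dissociation amplitudes. With time-reversal symmetry they are Pfaffians, and a finite fraction of the zeros is real. In that case, for one channel, no direct transitions and no overlap between the excited state and the channel coupling, the cross section vanishes on average twice in three level spacings, whatever the transmission coefficient.

---

Interference between different routes to the same continuum can suppress the absorption of light completely. The best known example is the zero of a Fano profile [1]. Similar cancellations underlie lasing without inversion and the coherent control of photodissociation [2]. For one or two resonances the zeros are easy to locate. In a polyatomic molecule, however, many resonances with irregular positions and signs contribute at every energy, and the question becomes statistical.

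Fyodorov and Alhassid [3] used random matrix theory to obtain the autocorrelation function and the distribution of the total cross section $\sigma$ of a chaotic molecule. Direct transitions and the statistics of Fano parameters were added later [4,5]. For one channel and time-reversal symmetry, the distribution in Ref. [3] diverges as $\sigma^{-1/2}$ at small $\sigma$, even at perfect coupling. This suggests that the molecule is exactly transparent at certain energies. How many such energies are there, and how are they arranged? Related work on transport gives a parity rule for transmission zeros between adjacent levels [6], and shows that these zeros are real or come in conjugate pairs [7]. To our knowledge their density and correlations have not been calculated. Here we obtain all of them.

The problem is one of non-Hermitian random matrices. For broken time-reversal symmetry, determinantal correlations are known for the poles [8] and the zeros [9] of the scattering matrix, and our kernel in that case has the same form. Our main contribution is the case of preserved symmetry, which is the usual one for molecules. For finite-rank perturbations the closest result we know is the mean eigenvalue density of a Gaussian symmetric matrix plus an antisymmetric one, found by supersymmetry [10]. Pfaffian correlations are known for a Gaussian antisymmetric perturbation of full rank [11]. For $M=1$ our kernel turns out to be the one found by Sinclair and Yattselev [12] for random reciprocal polynomials of bounded Mahler measure.

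We use the model of Refs. [3,4]. The closed system is an $N\times N$ matrix $H$ with density $\propto\exp(-\beta N\,{\rm tr}H^2/4)$, from the Gaussian orthogonal (GOE, $\beta=1$) or unitary (GUE, $\beta=2$) ensemble. A fixed $N\times M$ matrix $W$ couples it to the channels, and the resonances are the eigenvalues of $H_{\rm eff}=H-i\pi WW^\dagger$.

The molecule is brought to energy $E$ along $M$ pathways, which may differ in the polarization of the light or in the initial bound state. The internal components of the $M$ excited states form a fixed $N\times M$ matrix $\alpha$. Their channel components, which describe direct transitions, form an $M\times M$ matrix $\alpha_0$. We assume that $W$ and $\alpha$ have rank $M$, and that $W,\alpha,\alpha_0$ are real when $\beta=1$. For a superposition of pathways with amplitudes $u\in\mathbb C^M$, the cross section of Ref. [4] can be written as

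$$\sigma(E)=\sigma_0|f(E)u|^2,\qquad f(E)=\alpha_0+W^\dagger(E-H_{\rm eff})^{-1}(\alpha-i\pi W\alpha_0).\tag{1}$$

The resolvent identity gives $[1+i\pi W^\dagger(E-H)^{-1}W]f=\alpha_0+W^\dagger(E-H)^{-1}\alpha$. Hence $\det f=p(E)/\det(E-H_{\rm eff})$, with the polynomial

$$p(E)=\det(E-H)\,\det\left[\alpha_0+W^\dagger(E-H)^{-1}\alpha\right].\tag{2}$$

Almost surely no resonance is real. The real zeros of $p$ are therefore exactly the *transparency energies*, at which some superposition of pathways has zero total cross section. For $M=1$ they are simply the zeros of $\sigma(E)$.

Fix $|E_0|<2$ and let $\nu=\sqrt{4-E_0^2}/2\pi$, so that the mean level spacing is $\Delta=1/N\nu$. We measure complex energies by $z=x+iy=\pi(E-E_0)/\Delta$. The couplings enter through an overlap matrix $c$ and a background amplitude $d$:

$$c=(W^\dagger W)^{-1/2}W^\dagger\alpha\,(\alpha^\dagger\alpha)^{-1/2},\qquad 
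d=(W^\dagger W)^{-1/2}\,\frac{\alpha_0+\frac12E_0W^\dagger\alpha}{\pi\nu}\,(\alpha^\dagger\alpha)^{-1/2}.\tag{3}$$

Purely indirect dissociation, with the excited states orthogonal to the channel couplings, corresponds to $c=d=0$. For real $\lambda$ define

$$\varphi(\lambda)=\frac{\det\left[1-\lambda^2+(d-i\lambda c)^\dagger(d-i\lambda c)\right]}{\det(1+d^\dagger d)}=\prod_{a=1}^{2M}(1+\tau_a\lambda).\tag{4}$$

We show below that the $\tau_a$ lie in $[-1,1]$, and that they come in pairs $\pm\tau$ when $\beta=1$. Let $Y=-\frac12\sum_a\tau_a\gamma_a$, where the $\gamma_a$ are independent exponential variables of mean one. Then $\langle e^{2\lambda Y}\rangle=1/\varphi(\lambda)$ for $|\lambda|<1$. We put

$$\Psi(y)={\rm Prob}(|Y|>y),\qquad F(z)=\frac1{2\pi}\int_{-1}^1\varphi(\lambda)e^{-i\lambda z}d\lambda,\qquad I(x)=\int_0^xF(x')\,dx'.\tag{5}$$

For $\beta=2$ we exclude the degenerate case $\varphi\equiv1$, so that $Y$ has a density $w(y)$.

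**Theorem.** Let $N\to\infty$ with $M,E_0,c,d$ fixed. The zeros of $p$, in the variable $z$, converge in distribution to a point process. For the GUE (with $\varphi\not\equiv1$) its correlation functions are

$$\rho_k(z_1,\dots,z_k)=\prod_{j=1}^k w(y_j)\;\det\left[F(z_i-\bar z_j)\right]_{i,j=1}^k.\tag{6}$$

For the GOE the real zeros and the zeros in the upper half-plane converge jointly. The correlation function of $l$ real zeros and $m$ zeros $z_1,\dots,z_m$ in the upper half-plane is

$$\rho_{l,m}=\prod_{j=1}^m i\Psi(y_j)\;{\rm Pf}\,[\mathcal K],\tag{7}$$

where the antisymmetric matrix $[\mathcal K]$ has one $2\times2$ block for each ordered pair of the $l+m$ points:

$$\begin{aligned}
\mathcal K(x,x')&=\begin{pmatrix}F'(x-x')&F(x-x')\\-F(x-x')&\frac12{\rm sgn}(x-x')-I(x-x')\end{pmatrix},\\
\mathcal K(z,x)=-\mathcal K(x,z)^T&=\begin{pmatrix}F'(z-x)&F(z-x)\\F'(\bar z-x)&F(\bar z-x)\end{pmatrix},\\
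\mathcal K(z,z')&=\begin{pmatrix}F'(z-z')&F'(z-\bar z')\\F'(\bar z-z')&F'(\bar z-\bar z')\end{pmatrix}.
\end{aligned}\tag{8}$$

We first discuss the consequences, all of which refer to the limiting process. For the GOE the mean number of transparency energies per level spacing is

$$\mathcal N=\pi F(0)=\int_0^1\varphi(\lambda)\,d\lambda\;\ge\;\int_0^1(1-\lambda^2)^Md\lambda=\frac{(2M)!!}{(2M+1)!!}.\tag{9}$$

The inequality holds because $\varphi$ is a product of $M$ factors $1-\tau^2\lambda^2$. Equality is attained at $c=d=0$, where $\mathcal N=2/3,\ 8/15,\ 16/35$ for $M=1,2,3$. These numbers do not depend on the transmission coefficients, so they apply equally to isolated and to overlapping resonances. For one channel and general couplings,

$$\mathcal N=1-\frac{1-c^2}{3(1+d^2)}.\tag{10}$$

Strong direct transitions ($d\to\infty$) give one Fano zero per resonance. At $c=d=0$ the residues at adjacent levels have equal signs with probability $1/2$, which forces an odd number of zeros between them [6]. The parity rule thus accounts for $1/2$ of a zero per spacing. The remaining $1/6$ comes from additional pairs of zeros.

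The two-point function of the transparency energies is

$$\rho_{2,0}(x,0)=F(0)^2-F(x)^2-F'(x)\left[\tfrac12{\rm sgn}\,x-I(x)\right].\tag{11}$$

For $M=1$ and $c=d=0$ one has $F(x)=2(\sin x-x\cos x)/\pi x^3$, and (11) behaves as $|x|/15\pi$ at small $x$. The zeros therefore repel linearly, as GOE levels do.

They lack the long-range rigidity of levels, however. The last two terms of (11) are $O(x^{-2})$ at large $x$, and integration by parts shows that together they integrate to $F(0)-2\int F^2dx$. By Parseval's identity, the number of transparency energies in $\mathcal L\gg1$ spacings has variance

$$\Sigma^2(\mathcal L)=2\mathcal L\int_0^1\varphi(1-\varphi)\,d\lambda+o(\mathcal L).\tag{12}$$

For $M=1$ and $c=d=0$ this is $2/5$ of the mean.

The nonreal zeros have densities

$$\rho_{0,1}=\frac{\Psi(y)}\pi\int_0^1\lambda\varphi(\lambda)\sinh(2\lambda y)\,d\lambda\quad({\rm GOE}),\qquad 
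\rho_1=\frac{w(y)}{2\pi}\int_{-1}^1\varphi(\lambda)e^{2\lambda y}d\lambda\quad({\rm GUE}).\tag{13}$$

For $M=1$ and $c=d=0$ both $\Psi$ and $w$ equal $e^{-2|y|}$, and both densities decay as $1/4\pi y^2$. The GUE process (6) has no real points.

Finally, if $\alpha_0$ is invertible, $p$ is proportional to the characteristic polynomial of $H-\alpha\alpha_0^{-1}W^\dagger$. The theorem therefore also gives the complete local bulk statistics of a GOE matrix plus any fixed real matrix of rank $M$, symmetric or not. The fraction of eigenvalues that remain real is given by (9).

We now prove the theorem. The idea is to replace $H$ by an exactly solvable pair of matrices with the same local zeros. Step (i) identifies the parameters $\tau_a$. Steps (ii)–(iv) solve the auxiliary ensemble, and steps (v) and (vi) compare it with the original model.

**(i)** Introduce the $2M\times M$ isometries $P=\binom10$ and $Q=\binom{c}{\sqrt{1-c^\dagger c}}$. Comparing Gram matrices, we find an $N\times2M$ isometry $Z$, real for $\beta=1$, such that $W=ZP(W^\dagger W)^{1/2}$ and $\alpha=ZQ(\alpha^\dagger\alpha)^{1/2}$. Put

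$$K_N(z)=\frac{Z^\dagger(E-H)^{-1}Z-E_0/2}{\pi\nu},\qquad B_1=\begin{pmatrix}d&0\\0&1\end{pmatrix},\qquad B_2=(Q,\,0).$$

Then

$$p(E)\propto\det(E-H)\det(d+P^\dagger K_NQ)=\det(E-H)\det(B_1+K_NB_2).\tag{14}$$

Let $D_\pm=B_1\pm iB_2$ and $G_\pm=D_\pm^\dagger D_\pm$. We have

$$\tfrac{1-\lambda}2G_++\tfrac{1+\lambda}2G_-=(B_1-i\lambda B_2)^\dagger(B_1-i\lambda B_2)+(1-\lambda^2)B_2^\dagger B_2 .$$

The lower right block of this matrix is the identity. Its Schur complement is the matrix in the numerator of (4).

Any two nonnegative matrices $G_\pm$ with a positive definite sum have the normal form

$$G_\pm=C^\dagger(1\mp\mathcal T)C,\tag{15}$$

where $C$ is invertible and $\mathcal T$ is diagonal, with the eigenvalues of $(G_-+G_+)^{-1}(G_--G_+)$ as entries. To see this, reduce the sum to $2$ by a congruence and diagonalize the difference. If $G_-=\bar G_+$, the sum is real and the difference is imaginary and antisymmetric. We can then take $C$ real and $\mathcal T$ a direct sum of $2\times2$ blocks $\tau\sigma_y$, with $\sigma_y$ the Pauli matrix, and we use this version for $\beta=1$. It follows that $\varphi(\lambda)=\det(1+\lambda\mathcal T)$ with $-1\le\mathcal T\le1$, which proves the properties of the $\tau_a$ stated after (4).

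**(ii)** Let $n\ge2M$ be even. Call $U(1-vv^\dagger)^{1/2}$ an *elementary matrix with exponent* $L>-1$ if $U$ is Haar distributed on $U(n)$, and $v$ is an independent vector in the unit ball of $\mathbb C^n$ with density $\propto(1-|v|^2)^L$. For $L=0$ this is a truncated unitary matrix [13]. Its law is invariant under left and right unitary multiplication.

Let $A_+$ be a product of independent elementary matrices, one for each $\tau_a>0$, with exponents

$$L_a=\frac n{2|\tau_a|}-\frac{n+1}2 .\tag{16}$$

An empty product means a Haar matrix. For $\beta=2$, construct $A_-$ independently in the same way from the negative $\tau_a$. For $\beta=1$, take the complex conjugate $A_-=\bar A_+$. Consider the $n$ roots of

$$\det(A_--\zeta A_+)=0,\qquad\zeta=e^{i\theta}=e^{2iz/n},\tag{17}$$

in the strip $|x|<\pi n/2$, and let $\mathcal D=\prod_{j<k}|2\sin[(z_j-z_k)/n]|$. We claim that their joint density is proportional to

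$$\mathcal D^2\prod_{j=1}^nw(y_j)\quad(\beta=2),\qquad\qquad\frac{\mathcal D}{l!\,m!}\prod_{j=1}^m2\Psi(y_j)\quad(\beta=1).\tag{18}$$

For $\beta=1$ the variables are $l$ real roots and $m$ roots with $y_j>0$, where $l+2m=n$. The product $\mathcal D$ includes the conjugate roots, and the normalization constant is common to all $(l,m)$.

To work with matrix densities, temporarily multiply $A_+$ by an independent matrix $A_0$ with density $\propto|\det A_0|^{2L_0}\exp(-{\rm tr}A_0^\dagger A_0)$. For $\beta=2$ do the same, independently, to $A_-$. Define

$$h_\pm(s)=\Gamma(L_0+1+s)\prod_{\pm\tau_a>0}(L_a+1+s)^{-1}.$$

Let $\mathcal P_r^{(s)}$ be the density of the $r\times r$ version of $A_+$ with exponents $L_0+s$ and $L_a+s$, normalized to total mass $\prod_{i=0}^{r-1}h_+(s+i)$.

Fix block sizes $r_1,r_2,\dots$ with sum $n$, and put $s_j=\sum_{i>j}r_i$. Write $A_+=UR$, with $U$ unitary and $R$ block upper triangular. The diagonal blocks $R_j$ are defined up to left unitary factors, which we take to be Haar distributed. Then *the $R_j$ are independent, with densities proportional to $\mathcal P^{(s_j)}_{r_j}$.* We check this for each kind of factor and then for products.

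For $A_0$ it follows from the usual QR formula. If $g$ is invariant under left unitary multiplication, then

$$\int g(A)\,dA=\frac{\omega_n}{\prod_j\omega_{r_j}}\int g(R)\prod_j|\det R_j|^{2s_j}dR,\qquad\omega_r=\frac{\pi^{r^2/2}}{\prod_{i<r}i!},\tag{19}$$

where the constant is checked on a Gaussian $g$.

For an elementary matrix write $v=(v_1,\sqrt{1-|v_1|^2}\,v_2)$, with $v_1\in\mathbb C^{r_1}$. Then $v_1$ and $v_2$ are independent, with exponents $L+s_1$ and $L$. The upper left block of $1-vv^\dagger$ is $R_1^\dagger R_1=1-v_1v_1^\dagger$, and its Schur complement is $1-v_2v_2^\dagger$. Iterating gives the assertion.

For a product, decompose the last factor and absorb its $U$ into the preceding one. By invariance, that factor keeps its law and is independent of the triangular part just obtained. Continuing to the left, we get a product of independent triangular matrices, whose diagonal blocks multiply. This proves the assertion.

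Blocks of size one show that $\langle|\det A_+|^{2s}\rangle=\prod_{i<n}h_+(s+i)/h_+(i)$, and likewise in any size $r$. Since raising all exponents by $s$ reweights the law by $|\det|^{2s}$, our normalization gives $\mathcal P_r^{(s)}=|\det|^{2s}\mathcal P_r^{(0)}$. Comparing the assertion with (19), we obtain for the integral over the off-diagonal blocks

$$\int\mathcal P_n^{(0)}(R)\,dR_{\rm off}=\frac1{\omega_n}\prod_j\omega_{r_j}\mathcal P^{(0)}_{r_j}(R_j).\tag{20}$$

**(iii)** For $\beta=2$ we follow the method of Ref. [14]. The generalized Schur decomposition $A_\pm=U_1R^\pm U_2^\dagger$, with triangular $R^\pm$, gives the roots $\zeta_j=R_j^-/R_j^+$. Its Jacobian is

$$\prod_{i<j}|R_i^+R_j^--R_i^-R_j^+|^2=\mathcal D^2\prod_j|R_j^+R_j^-|^{n-1}.$$

By (20), the density of the roots is $\mathcal D^2$ times a product of one-root laws. In each of these ${\rm Re}\,\theta$ is uniform and independent of $\tilde Y={\rm Im}\,\theta=\ln|R_j^+/R_j^-|$, and

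$$\langle e^{2k\tilde Y}\rangle\propto h_+\!\left(\tfrac{n-1}2+k\right)h_-\!\left(\tfrac{n-1}2-k\right).\tag{21}$$

For $\beta=1$ we use the real generalized Schur decomposition of the pair $({\rm Re}A_+,{\rm Im}A_+)$, as was done for Gaussian pairs in Ref. [15]. It reads $A_+=O_1RO_2^T$, with $O_1,O_2$ real orthogonal and $R$ complex and block upper triangular. There are first $l$ blocks of size one, for the roots with $|\zeta|=1$, and then $m$ blocks of size two, for the pairs $\zeta,1/\bar\zeta$. Modulo block diagonal orthogonal matrices, almost every $A_+$ has $l!\,m!$ such decompositions.

We have $O_1^TdA_+O_2=dR+\Omega_1R-R\Omega_2$, with $\Omega_1,\Omega_2$ real antisymmetric. For $i>j$ the $(i,j)$ block is $\Omega_{1,ij}R_j-R_i\Omega_{2,ij}$, plus terms containing blocks of $\Omega_{1,2}$ farther from the diagonal. The Jacobian is therefore a product over $i>j$. Taking each such block together with its complex conjugate, we find the factors

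$$2^{-r_ir_j}|\det R_i|^{r_j}|\det R_j|^{r_i}\prod|\zeta-\zeta'|,$$

where $\zeta$ and $\zeta'$ run over the eigenvalues of $R_i^{-1}\bar R_i$ and $R_j^{-1}\bar R_j$.

The powers of two, the volume of $O(n)^2/\prod_jO(r_j)^2$ and the constant in (20) each consist of a factor depending on $n$ and one factor per block. The law of the roots is thus proportional to

$$\frac1{l!\,m!}\;{\prod}'|\zeta-\zeta'|\;\prod_jd\mu_{r_j}.\tag{22}$$

The primed product runs over pairs of roots in different blocks. Up to a constant depending only on $r$, the measure $\mu_r$ is the distribution of the eigenvalues of $R^{-1}\bar R$ under $\mathcal P_r^{((n-r)/2)}(R)\,dR$, restricted for $r=2$ to eigenvalues off the unit circle. The measure $\mu_1$ is uniform. Dividing $\mu_1$ by a constant and $\mu_2$ by its square, we may take $d\mu_1=d\theta$.

It remains to find $\mu_2$ with this normalization. The same derivation applies to a single $2\times2$ matrix $R$ with density $\propto\mathcal P_2^{(n/2-1)}$, and it produces the same two measures $\mu_1,\mu_2$. We can therefore read off $\mu_2$ from that case.

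Write $R=|\det R|^{1/2}e^{-i\chi/2}U_1\,{\rm diag}(e^{t/2},e^{-t/2})\,U_2$, with $t>0$, a uniform phase $\chi$, and independent Haar matrices $U_1,U_2\in SU(2)$. The eigenvalues of $R^{-1}\bar R$ are $e^{i(\chi\pm\vartheta)}$. The matrices $U_1^\dagger\bar U_1$ and $\bar U_2U_2^\dagger$ have the form

$$\begin{pmatrix}e_1+ie_2&ie_3\\ie_3&e_1-ie_2\end{pmatrix},$$

with independent uniform unit vectors $e,e'\in\mathbb R^3$ (this is the Hopf map). Taking the trace gives

$$b\equiv\cos\vartheta=e_1e_1'-e_2e_2'-e_3e_3'\cosh t .$$

Given $e'$ and $t$, the variable $b$ is uniform on the interval $|b|\le(1+e_3'^2\sinh^2t)^{1/2}$. Moreover $e_3'$ is uniform on $[-1,1]$. Integrating over $e_3'$, we find that at fixed $t$ the density of $b$ is

$$\frac{\max(t-\eta,0)}{2\sinh t},\qquad\cosh\eta=\max(|b|,1),\quad\eta\ge0.$$

After averaging over $t$, this is proportional to $\tilde\Psi(\eta)={\rm Prob}(|\tilde Y|>\eta)$, where $\tilde Y$ now denotes a variable with density $\propto\langle\mathbf 1_{|y|<t}/\sinh t\rangle$.

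For $|b|<1$ we have $\tilde\Psi=1$, and (22) equals $\frac12|\zeta_1-\zeta_2|\,d\theta_1d\theta_2=2\,d\chi\,db$. Hence $d\mu_2=2\tilde\Psi\,d\chi\,db$ for $|b|>1$. Adding the two signs of $b$ gives

$$d\mu_2=|\zeta_1-\zeta_2|\;2\tilde\Psi({\rm Im}\,\theta)\;d^2\theta,\qquad{\rm Im}\,\theta>0.$$

Since the product of all $|\zeta_j|$ is one, (22) now takes the form (18), with weight $\tilde\Psi$.

To identify $\tilde Y$, let $q$ be the squared length of the first column of $R$ divided by $|\det R|$. At fixed $t$ it is uniform on $[e^{-t},e^t]$, so

$$\langle e^{2k\tilde Y}\rangle\propto\left\langle\frac{\sinh2kt}{2k\sinh t}\right\rangle=\langle q^{2k-1}\rangle .$$

But $q$ is also the ratio of the moduli of the two diagonal entries in the QR decomposition of $R$. By step (ii) these are independent, with densities $\propto\mathcal P_1^{(n/2)}$ and $\mathcal P_1^{(n/2-1)}$. This gives (21) again, now with $h_-=h_+$.

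For both values of $\beta$, set $k=n\lambda/2$ in (21). By (16), the rational factors give exactly $1/\varphi(\lambda)$. The Gamma factors describe an independent variable $Y_0$, a multiple of the logarithm of a ratio of two Gamma variables, which tends to zero as $L_0\to\infty$. Thus $n\tilde Y/2$ is distributed as $Y+Y_0$.

Let $L_0\to\infty$ at fixed $n$. Then $A_0/\sqrt{L_0}$ tends to a Haar matrix, and the roots tend to those of the original ensemble. The weights converge almost everywhere to $w$ and $\Psi$. The normalization constants also converge: by the calculation in the next step they are proportional to finite products of $\langle e^{2\lambda(Y+Y_0)}\rangle$ with $|\lambda|<1$. Scheffé's lemma proves (18).

**(iv)** Let $\lambda$ run over the $n$ values $\pm1/n,\pm3/n,\dots,\pm(n-1)/n$. Then $\mathcal D=|\det[e^{-i\lambda z_j}]|$. Put

$$F_n(z)=\frac1{\pi n}\sum_\lambda\varphi(\lambda)e^{-i\lambda z}.\tag{23}$$

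For $\beta=2$ the functions $e^{-i\lambda z}$ are orthogonal on the strip with weight $w$. Their squared norms are $\pi n\langle e^{2\lambda Y}\rangle=\pi n/\varphi(\lambda)$. The correlation functions are therefore (6), with $F_n$ in place of $F$.

For $\beta=1$ we use Theorems 3 and 4 of Borodin and Sinclair [16]. They are stated for polynomials, to which our case reduces by the substitution $z\mapsto\tan(z/n)$. Define $\epsilon f(x)=\frac12\int{\rm sgn}(x'-x)f(x')\,dx'$ and

$$(f,g)=2\int f\,\epsilon g\,dx+2i\int_{y>0}\Psi(y)\left[f(z)g(\bar z)-f(\bar z)g(z)\right]d^2z,$$

with all integrals restricted to the strip. The first theorem says that the normalization of (18) is the Pfaffian of this form on the span of the $e^{-i\lambda z}$, up to a constant fixed by the basis. For a skew-orthonormal basis $f_j,g_j$ put $\kappa(z,z')=2\sum_j[f_j(z)g_j(z')-g_j(z)f_j(z')]$. The second theorem says that the correlation functions are (7) and (8), with $F'$, $F$ and $-I$ replaced by $\kappa$, $\kappa\epsilon$ and $\epsilon\kappa\epsilon$. Here $\epsilon$ on the left or right acts on the first or second argument, and the remaining entries are fixed by antisymmetry.

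Because $\cos(\pi n\lambda/2)=0$, we have $\epsilon e^{i\lambda x}=(i/\lambda)e^{i\lambda x}$. Integration over $x$ then leaves only the pairings

$$(\cos\lambda z,\sin\lambda z)=\frac{\pi n}\lambda\left[1+2\lambda\int_0^\infty\Psi(y)\sinh2\lambda y\,dy\right]=\frac{\pi n}\lambda\langle\cosh2\lambda Y\rangle=\frac{\pi n}{\lambda\varphi(\lambda)} .$$

Hence $\kappa=F_n'(z-z')$, $\kappa\epsilon=F_n(z-x')$ and $\epsilon\kappa\epsilon=-\int_0^{x-x'}F_n$. We obtain (7) and (8), with $F_n$ in place of $F$.

The Riemann sums (23) converge to $F$ locally uniformly in the complex plane. On compact sets, Hadamard's inequality bounds the $k$-point functions by ${\rm const}^k\,k^{k/2}$, uniformly in $n$. The roots of (17) therefore converge in distribution to the unique process with correlation functions (6) or (7). For $\beta=1$ this holds jointly for real and nonreal roots. Since the limit has correlation densities, all its points are simple.

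**(v)** We next bring (17) to the form (14). Moving the unitary factors to the left, we may write $A_\pm=U_\pm\prod_{\pm\tau_a>0}(1-v_av_a^\dagger)^{1/2}$, with Haar matrices $U_\pm$ independent of the vectors. For $\beta=1$ the factors of $A_-$ are the conjugates of those of $A_+$.

The variable $|v_a|^2$ has the Beta distribution with parameters $n$ and $L_a+1$, so it tends in probability to $2|\tau_a|/(1+|\tau_a|)$. All scalar products between different vectors, including $v_a^Tv_a$ for $\beta=1$, tend to zero.

Apply (15) to the pair $A_\pm^\dagger A_\pm$. Both matrices equal the identity outside the span of at most $2M$ vectors. If these were exactly orthogonal, each would contribute the eigenvalue $\pm|v_a|^2/(2-|v_a|^2)$, which tends to $\tau_a$. The eigenvalues depend continuously on the Gram matrix of the vectors. Thus

$$A_\pm^\dagger A_\pm=C_n^\dagger\left[(1\mp\mathcal T_n)\oplus1\right]C_n,\qquad\mathcal T_n\to\mathcal T\ \text{in probability}.$$

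By (15), $D_\pm=\Theta_\pm(1\mp\mathcal T)^{1/2}C$ with unitary $\Theta_\pm$, where $\Theta_-=\bar\Theta_+$ for $\beta=1$. Define $D_\pm^{(n)}=B_1^{(n)}\pm iB_2^{(n)}$ by replacing $\mathcal T$ with $\mathcal T_n$ in this formula. Then $B_{1,2}^{(n)}\to B_{1,2}$ in probability, and

$$A_\pm C_n^{-1}(C\oplus1)=V_\pm\left(D_\pm^{(n)}\oplus1\right).$$

Here $V_\pm$ is $U_\pm$ times a unitary function of the vectors $v_a$, so it is Haar distributed and independent of them. The two matrices $V_\pm$ are independent for $\beta=2$, while $V_-=\bar V_+$ for $\beta=1$. Hence $\mathcal U=V_-^{-1}V_+$ belongs to the circular unitary or the circular orthogonal ensemble, respectively. Equation (17) becomes

$$\det(1-\zeta\,\mathcal U)\,\det\left(B_1^{(n)}+\tilde K_nB_2^{(n)}\right)=0,\tag{24}$$

where $\tilde K_n(z)$ is the upper left $2M\times2M$ block of $-i(1+\zeta\mathcal U)(1-\zeta\mathcal U)^{-1}$.

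**(vi)** It remains to show that $K_N$ and $\tilde K_n$ have the same limit. The argument is close to that of Ref. [17] for scalar functions. In terms of the scaled levels or eigenphases $x_j$,

$$K_N(z)=\sum_j\frac{\xi_j\xi_j^\dagger}{z-x_j}-\frac{E_0}{2\pi\nu},\qquad\tilde K_n(z)=\frac1n\sum_j\xi_j\xi_j^\dagger\cot\frac{z-x_j}n .\tag{25}$$

The vector $\xi_j$ consists of $2M$ components of the $j$th eigenvector, multiplied by $\sqrt N$ or $\sqrt n$.

In both models the eigenvectors are Haar distributed and independent of the $x_j$. Thus $\langle\xi_j\xi_j^\dagger\rangle=1$, and any fixed number of the $\xi_j$ tend to independent standard Gaussian vectors, real for $\beta=1$ and complex for $\beta=2$. In both models the $x_j$ converge to the same Dyson process [18]. Their mean density is bounded uniformly in position and matrix size: it is constant in the circular case, and the bound is the Wegner estimate [19] in the Gaussian case.

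Writing $K$ for either function in (25), we first show that for $\eta\ge1$

$$\limsup\left\langle\|K(i\eta)+i\|^2\right\rangle=O(1/\eta),\tag{26}$$

where the upper limit is taken as the matrix size grows. For fixed numbers $g_j$, the Haar average of $\sum_jg_j\xi_j\xi_j^\dagger$ is $\sum_jg_j$, and each entry has variance at most $2\sum_j|g_j|^2$.

For $K_N$ take $g_j=(i\eta-x_j)^{-1}$, so that $\langle\sum_j|g_j|^2\rangle=O(1/\eta)$. The local law of Ref. [20] (Theorem 1.1 and Remark 1.3) states that, near the bulk of the spectrum, $N^{-1}{\rm tr}(E-H)^{-1}$ differs from its semicircle value by $O((N\,{\rm Im}E)^{-1})$ in root mean square, down to arbitrarily small ${\rm Im}E>0$. Hence $\sum_jg_j=E_0/2\pi\nu-i+O(1/\eta)+o(1)$ in that norm, and (26) follows.

For $\tilde K_n$, the matrix $\tilde K_n(i\eta)+i$ is a block of $-2i\sum_{k\ge1}e^{-2k\eta/n}\mathcal U^k$. The terms are uncorrelated, because the law of $\mathcal U$ is unchanged by a phase factor. The entries of $\mathcal U^k$ have mean square $O(1/n)$, by the variance bound above and the form factor bound $\langle|{\rm tr}\,\mathcal U^k|^2\rangle=O(n)$, which is uniform in $k\ge1$ [18]. Summing over $k$ gives (26).

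Now fix a disc $|z|\le X$. In the difference $K(z)-K(i\eta)$, the coefficient of $\xi_j\xi_j^\dagger$ is $O(x_j^{-2})$ for large $|x_j|$, uniformly in the matrix size. The terms with $|x_j|>X'$ therefore contribute $O(1/X')$ in mean. Choose first $\eta$, then $X'$, and then the matrix size large. Up to an analytic error that is small in probability, uniformly on the disc, both functions in (25) then equal

$$-i+\sum_{|x_j|\le X'}\xi_j\xi_j^\dagger\left[\frac1{z-x_j}-\frac1{i\eta-x_j}\right].\tag{27}$$

These finite sums have the same limit law in the two models. The error bound also shows that, when formed from the limiting levels and vectors, they converge in probability as $X'\to\infty$ and then $\eta\to\infty$. Call the limit $K_\infty$. It follows that in both models the poles in $|x|<2X$, their residues and the remaining regular part of $K$ converge jointly in distribution to those of $K_\infty$.

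In the disc, the zeros of (14) are those of

$$\prod_{|x_j|<2X}(z-x_j)\;\det\left(B_1+K(z)B_2\right).\tag{28}$$

The same holds for (24), with $B^{(n)}_{1,2}$ in place of $B_{1,2}$. Since the residues have rank one, (28) is analytic and depends continuously on $B_{1,2}$ and on the data just listed. Both models thus give the same limiting random analytic function.

This function is almost surely not identically zero. Let $x_1,\dots,x_M$ be the levels nearest the origin, put $\Xi=(\xi_1,\dots,\xi_M)$, and condition on everything except $\Xi$. Then $\det(d+P^\dagger K_\infty(0)Q)$ is a polynomial in the real Gaussian coordinates of $\Xi$. Its leading part is $\det(P^\dagger\Xi)\det(\Xi^\dagger Q)/\prod_{j\le M}(-x_j)$, which is a nonzero polynomial. The determinant is therefore nonzero almost surely.

By Hurwitz's theorem, the zeros of $p$ have the same limit as the roots of (17), which was found in step (iv). For $\beta=1$, each real zero of the limit is simple, so it is approached by exactly one zero of $p$. That zero must be real, because $p$ has real coefficients. This proves the joint convergence and completes the proof.

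In conclusion, we have found all local correlation functions of the zeros of chaotic photodissociation amplitudes, in the large-$N$ limit of the GOE and GUE models with equal and fixed numbers of channels and pathways. Direct transitions and overlaps with the channels enter only through the polynomial (4). With time-reversal symmetry there are on average at least $(2M)!!/(2M+1)!!$ transparency energies per level spacing, however strongly the resonances overlap. For a single channel, at least two thirds of the zeros lie on the real axis, where the total cross section vanishes exactly.

**References**

[1] U. Fano, Phys. Rev. **124**, 1866 (1961).

[2] S. E. Harris, Phys. Rev. Lett. **62**, 1033 (1989); P. Brumer and M. Shapiro, Chem. Phys. Lett. **126**, 541 (1986).

[3] Y. V. Fyodorov and Y. Alhassid, Phys. Rev. A **58**, R3375 (1998); cond-mat/9802105.

[4] Y. Alhassid, Y. V. Fyodorov, T. Gorin, W. Ihra and B. Mehlig, Phys. Rev. A **73**, 042711 (2006); Eq. (3) of cond-mat/0309521.

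[5] W. Ihra, Phys. Rev. A **66**, 020701(R) (2002); T. Gorin, J. Phys. A **38**, 10805 (2005).

[6] H.-W. Lee, Phys. Rev. Lett. **82**, 2358 (1999); A. Levy Yeyati and M. Büttiker, Phys. Rev. B **62**, 7307 (2000); R. A. Molina, R. A. Jalabert, D. Weinmann and Ph. Jacquod, Phys. Rev. Lett. **108**, 076803 (2012).

[7] Y. Kang and A. Z. Genack, Phys. Rev. B **103**, L100201 (2021).

[8] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. **83**, 65 (1999).

[9] M. Osman and Y. V. Fyodorov, Phys. Rev. E **102**, 012202 (2020).

[10] Y. V. Fyodorov and H.-J. Sommers, J. Phys. A **36**, 3303 (2003); Eq. (65) of nlin/0207051, and references therein.

[11] P. J. Forrester and T. Nagao, J. Phys. A **41**, 375003 (2008); for the density, K. B. Efetov, Phys. Rev. Lett. **79**, 491 (1997).

[12] C. D. Sinclair and M. L. Yattselev, *The reciprocal Mahler ensembles of random polynomials*, arXiv:1806.02914, Theorem 2.7.

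[13] K. Życzkowski and H.-J. Sommers, J. Phys. A **33**, 2045 (2000).

[14] M. Krishnapur, Ann. Probab. **37**, 314 (2009); K. Adhikari, N. K. Reddy, T. R. Reddy and K. Saha, Ann. Inst. H. Poincaré Probab. Statist. **52**, 16 (2016).

[15] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. **7**, 247 (1994); P. J. Forrester and A. Mays, Probab. Theory Relat. Fields **154**, 1 (2012).

[16] A. Borodin and C. D. Sinclair, Commun. Math. Phys. **291**, 177 (2009); numbering as in arXiv:0805.2986. The form used here is restated in Sec. 1.3 of Ref. [12].

[17] M. Aizenman and S. Warzel, Probab. Theory Relat. Fields **163**, 61 (2015).

[18] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, Amsterdam, 2004); F. Haake, *Quantum Signatures of Chaos*, 3rd ed. (Springer, Berlin, 2010).

[19] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, Commun. Contemp. Math. **19**, 1750028 (2017).

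[20] P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022); arXiv:2103.06841.
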